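\documentclass[11pt,letterpaper]{article}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Redundancy Bounds for Codes that Meet the \\ Dual Distance Bound through Designs}}
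\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A systematic $[n,k]_q$ storage code with dual distance $d^\perp$ serves no object at a rate above $\lambda^\perp=1+(n-1)/(d^\perp-1)$. We study the redundancy needed to reach this rate for every object when the rate carried by a parity check does not depend on the object requested. This covers all codes whose minimum-weight dual codewords support a $2$-design. For a fixed field and $\lambda^\perp\to\lambda>2$, we prove that the redundancy is $\Omega(\log^2 k)$ unless $\lambda$ is the service rate of a Hamming code. For $q=2$ and for every odd $q$, we find the optimal leading constant at infinitely many rates. It follows that the rank inequality conjectured by Hamada holds, up to a factor $1-O(1/m)$, for the point-hyperplane designs of $\mathrm{PG}(m,4)$ and $\mathrm{AG}(m,4)$.
\end{abstract}

\bigskip

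\section{Introduction}

A coded storage system keeps $k$ objects on $n$ servers of limited capacity. When one object becomes popular, the requests that its own server cannot absorb are answered by decoding from other servers. The demands that can be met in this way form the \emph{service rate region} of the system. A central design problem is to make this region large while keeping the redundancy $n-k$ small~\cite{aktas}.

Alfarano, Ravagnani and Soljanin~\cite{ARS} bounded the region in terms of the dual code. For a systematic code with servers of unit capacity, their First Dual Distance Bound limits the rate of each object to
\[
\lambda^\perp:=1+\frac{n-1}{d^\perp-1}.
\]
A system that reaches this rate keeps every server fully busy and decodes only from recovery sets of the smallest possible size. Ly and Soljanin~\cite{LS} showed that a binary code does so when the supports of its minimum-weight dual codewords form a $2$-design. Yadav, Choudhary and Bhaintwal~\cite{YCB} extended this to all finite fields and to several objects. Designs account for equality in the MDS, simplex, Hamming, Golay and Reed--Muller families.

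These codes have very different storage costs. The binary Hamming codes reach $\lambda^\perp=3$ with redundancy about $\log_2k$. The duals of the second-order Reed--Muller codes reach $\lambda^\perp\approx5$ with redundancy about $\frac12(\log_2k)^2$. A rate available to every object is at most the minimum distance~\cite{KKS}, but for a bounded rate this forces only logarithmic redundancy. We ask whether the square is necessary.
\\[0.5ex]
\textbf{Our contribution.}
We consider \emph{shared allocations}, in which each parity check carries one rate, whichever of its objects is requested (Definition~\ref{def:shared}). They include the allocations that come from $2$-designs, and weighted versions of these. Fix $\F_q$, and take a sequence of systematic codes with $k\to\infty$ and $\lambda^\perp\to\lambda\in(2,\infty)$. Suppose that each code has a shared allocation giving every object the rate~$\lambda^\perp$.
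\begin{itemize}[leftmargin=*]
\item The redundancy is $\Omega(\log^2k)$, unless $\lambda=2+1/(Q-1)$ for a divisor $Q>1$ of $q$ (Theorem~\ref{thm:first}). The exceptional number is the service rate of the $Q$-ary Hamming codes.
\item Put $\gamma=1-\frac{q}{(q-1)(\lambda-1)}$. If $0<\gamma<1/(2q-3)$, which for $q=2$ just means $\lambda>3$, then
\[
n-k\ \ge\ (1-o(1))\,\frac{(\log_qk)^2}{4\log_q(1/\gamma)}
\]
(Theorem~\ref{thm:second}). The constant is optimal at $\gamma=q^{-e}$, for $q=2$ and every integer $e\ge1$, and for odd $q$ and every integer $e\ge2$ (Theorem~\ref{thm:optimal}). In particular, the optimal binary redundancy at $\lambda=5$ is $(\frac14+o(1))(\log_2k)^2$, half that of the Reed--Muller codes.
\end{itemize}
The first result is stable. At the same rates, a shared allocation that misses $\lambda^\perp$ by a small $\Delta\ge1/k$ needs redundancy $\Omega(\log k\cdot\log(1/\Delta))$. On the other hand, for $\lambda>2+1/(q-1)$ and any fixed $\Delta>0$, logarithmic redundancy suffices (Proposition~\ref{prop:random}). We do not know whether the lower bounds extend to allocations that are not shared.
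\\[0.5ex]
\textbf{Related work.}
Our bounds apply to the ranks of designs. Hamada~\cite{hamada} conjectured that the designs of finite geometries in characteristic $p$ have the least $p$-rank among all designs with their parameters. Hamada and Ohmori~\cite{HO} proved this for hyperplanes over $\F_2$. Tonchev~\cite{tonchev} proved an analogue for complements of hyperplanes over $\F_q$, in which the blocks need only be supports of codewords. These theorems concern the Hamming rates, where the dimension is logarithmic. For hyperplanes in $\mathrm{PG}(m,4)$ the conjectured minimum is $(m+1)^2+1$, and we prove the lower bound $m^2-O(m)$ (Corollary~\ref{cor:hamada}).

The closest general tool that we know is \emph{approximate duality}~\cite{BZ,BLZ}, which finds a large constant submatrix in a biased matrix of low rank over $\F_2$. The incidence matrix of a $2$-design has no large constant submatrix, so such results give superlogarithmic rank bounds when the block density stays away from $0$, $1/2$ and $1$. A weak form follows from~\cite{BLZ} and the polynomial Freiman--Ruzsa theorem~\cite{GGMT}, and polynomial bounds appear in the recent preprint~\cite{LEE}. The optimal form of the conjecture in~\cite{BZ} would give the order $\log^2k$ in the binary case, but no leading constant. Our proofs are elementary and use none of these results.

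Sec.~\ref{sec:model} defines shared allocations and turns them into a condition on correlations. Sec.~\ref{sec:count} gives the counting argument behind both lower bounds, which are proved in Sec.~\ref{sec:bounds}. Sec.~\ref{sec:constr} contains the constructions, and Sec.~\ref{sec:concl} lists open problems.

\section{Shared Allocations}
\label{sec:model}

We first recall the model of~\cite{ARS}, with server capacity equal to $1$.

\begin{notation}
Let $n>k\ge2$, and let $G\in\F_q^{k\times n}$ be a matrix with no zero column. We always take $G$ to be \textbf{systematic}, so that it begins with the $k\times k$ identity matrix. Its row space is $\mC$, the dual code is $\mC^\perp$, and $d^\perp\ge2$ is the minimum distance of $\mC^\perp$. The \textbf{redundancy} is $r:=n-k=\dim\mC^\perp$. We write $\sigma(h)$ for the support of a vector $h$, and $[n]$ for $\{1,\dots,n\}$.
\end{notation}

A set $R\subseteq[n]$ is a \textbf{recovery set} for the object $i\in[k]$ if the columns of $G$ indexed by~$R$ span a space containing the $i$th unit vector. An allocation assigns a rate $\lambda_{i,R}\ge0$ to each such pair $(i,R)$. It is \textbf{feasible} if, for every server $j\in[n]$, the rates of the pairs with $j\in R$ add up to at most $1$. The \textbf{service rate region} consists of the vectors $(\lambda_1,\dots,\lambda_k)$, with $\lambda_i=\sum_R\lambda_{i,R}$, that arise from feasible allocations. By the First Dual Distance Bound~\cite{ARS}, all these vectors satisfy
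\[
\sum_{i=1}^k\Bigl(\min\{\lambda_i,1\}+(d^\perp-1)\max\{0,\lambda_i-1\}\Bigr)\le n .
\]
In particular $\lambda_i\le\lambda^\perp$ for every $i$.

If $h\in\mC^\perp$ and $i\in\sigma(h)\cap[k]$, then $\sigma(h)\setminus\{i\}$ is a recovery set for $i$. One parity check can therefore serve many objects.

\begin{definition}\label{def:shared}
A \textbf{shared allocation} for $G$ is a function $\nu:\mC^\perp\to\R_{\ge0}$ such that
\begin{equation}\label{eq:load}
\sum_{h\,:\,i,j\in\sigma(h)}\nu(h)\le1\qquad\text{for all } i\in[k] \text{ and } j\in[n]\setminus\{i\}.
\end{equation}
The \textbf{rate} of the object $i$ and the \textbf{defect} of $\nu$ are
\[
\lambda_i(\nu):=1+\sum_{h\,:\,i\in\sigma(h)}\nu(h),\qquad
\Delta:=\lambda^\perp-\min_{i\in[k]}\lambda_i(\nu).
\]
\end{definition}

When only the object $i$ is requested, we send rate $1$ to the set $\{i\}$, and rate $\nu(h)$ to $\sigma(h)\setminus\{i\}$ for each $h$ with $i\in\sigma(h)$. Condition~\eqref{eq:load} says that this is feasible. Hence $\lambda_i(\nu)\le\lambda^\perp$ and $\Delta\ge0$. If $\Delta=0$, the First Dual Distance Bound is sharp on all $k$ coordinate axes.

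\begin{example}\label{ex:design}
A $2$-$(v,\kappa,\mu)$ design is a family of $\kappa$-subsets (blocks) of a $v$-set in which any two points lie in exactly $\mu\ge1$ blocks. Suppose that the supports of the minimum-weight words of $\mC^\perp$ form a $2$-$(n,d^\perp,\mu)$ design. Pick one codeword $h$ for each block and put $\nu(h)=1/\mu$, with $\nu=0$ elsewhere. Every point lies in $\mu(n-1)/(d^\perp-1)$ blocks, so the defect is zero. This is the single-object allocation used in~\cite{LS,YCB}.
\end{example}

\begin{example}\label{ex:hamming}
The $Q$-ary Hamming code of redundancy $r\ge3$ has $n=(Q^r-1)/(Q-1)$ and $d^\perp=Q^{r-1}$, so $\lambda^\perp=2+1/(Q-1)$. The supports of its nonzero dual codewords are the complements of the hyperplanes of a projective space. They form a $2$-design, so we get defect zero with $r=O(\log k)$.
\end{example}

A small defect forces the coordinates of a random parity check to be almost uncorrelated. This is the only property that the lower bounds use.

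\begin{definition}\label{def:config}
Let $0<\delta<1$ and $\varepsilon\ge1/k$. A \textbf{$(\delta,\varepsilon)$-configuration} of size $k$ in $\F_q^r$ consists of vectors $x_1,\dots,x_k\in\F_q^r$ and a random vector $y\in\F_q^r$ such that the variables
\[
\xi_j:=\one[y\cdot x_j\ne0]-\delta
\]
satisfy $\E[\xi_i\xi_j]\le\varepsilon$ for all $i\ne j$.
\end{definition}

\begin{proposition}\label{prop:reduction}
Suppose that $\lambda^\perp>2$ and that $G$ has a shared allocation of defect $\Delta$. Then there is a $(\delta,\varepsilon)$-configuration of size $k$ in $\F_q^r$ with
\[
\delta=\frac1{\lambda^\perp-1},\qquad \varepsilon=2\Delta+\frac rk .
\]
\end{proposition}

\begin{proof}
Write $d=d^\perp$ and $s=\max\{0,1-r/d\}$. Note that $\delta k\le\delta(n-1)<d$. A nonzero word of $\mC^\perp$ has at least $sd$ nonzero entries among its first $k$ coordinates. Therefore
\[
sd\sum_{h\ne0}\nu(h)\le\sum_{i=1}^k\bigl(\lambda_i(\nu)-1\bigr)\le\frac k\delta\le\frac d{\delta^2}.
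\]
We can thus define a random word $h\in\mC^\perp$ by giving each nonzero word the probability $s\delta^2\nu(h)$, and giving the remaining probability to the zero word. For distinct $i,j\in[k]$,
\[
\Pr[h_i\ne0]\ge s\delta^2(1/\delta-\Delta),\qquad \Pr[h_i\ne0,\ h_j\ne0]\le s\delta^2 .
\]
Let $H$ be an $r\times n$ generator matrix of $\mC^\perp$, let $x_j$ be its $j$th column, and define $y$ by $h=yH$. Then $h_j=y\cdot x_j$, and
\[
\E[\xi_i\xi_j]\le s\delta^2-2s\delta^3(1/\delta-\Delta)+\delta^2=\delta^2(1-s)+2s\delta^3\Delta\le\frac{\delta^2r}{d}+2\Delta\le\frac rk+2\Delta. \qedhere
\]
\end{proof}

\section{Counting Syndromes}
\label{sec:count}

We bound $r$ by exhibiting many distinct vectors of $\F_q^r$, that is, many syndromes. They are built by adding multiples of the $x_j$ one at a time, while we keep track of a character sum. As long as this sum is well above $\sqrt\varepsilon$, the index last used can be recovered from the syndrome up to a short list. For $\varepsilon=1/k$ this allows about $\log k$ steps, each of which multiplies the count by a power of $k$. The model for the argument is the count of Hermitian matrices by rank in the Hermitian forms graph~\cite[Sec.~9.5]{BCN}.

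\begin{notation}
In this section we fix a $(\delta,\varepsilon)$-configuration and a nontrivial additive character $\psi$ of $\F_q$. For an event $\Omega$ determined by $y$, a vector $X\in\F_q^r$ and $j\in[k]$, let
\[
b_\Omega(X):=\E\bigl[\one_\Omega\,\psi(y\cdot X)\bigr],\qquad
c_{\Omega,j}(X):=\E\bigl[\one_\Omega\,\psi(y\cdot X)\,\xi_j\bigr].
\]
We call the pair $(X,j)$ \textbf{regular} (for $\Omega$) if $|c_{\Omega,j}(X)|<8\sqrt\varepsilon$.
\end{notation}

The indicator of the event $y\cdot x_j=0$ equals both $1-\delta-\xi_j$ and $\frac1q\sum_{a\in\F_q}\psi(a\,y\cdot x_j)$. Hence
\begin{equation}\label{eq:line}
b_{\Omega\cap\{y\cdot x_j=0\}}(X)=(1-\delta)\,b_\Omega(X)-c_{\Omega,j}(X)=\frac1q\sum_{a\in\F_q}b_\Omega(X+ax_j).
\end{equation}

The next lemma is the usual second-moment proof of the Johnson bound~\cite{johnson}.

\begin{lemma}\label{lem:johnson}
Let $t\ge2\sqrt\varepsilon$. For all $\Omega$ and $X$, at most $16/t^2$ indices $j$ satisfy $|c_{\Omega,j}(X)|\ge t$. In particular, $(X,j)$ is regular for at least $3k/4$ indices $j$.
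\end{lemma}

\begin{proof}
If $|c|\ge t$, then $\re(\zeta c)\ge t/\sqrt2$ for some fourth root of unity $\zeta$. Fix $\zeta$, and let $T$ be the set of indices with $\re(\zeta c_{\Omega,j}(X))\ge t/\sqrt2$. By the Cauchy--Schwarz inequality,
\[
\frac{|T|^2t^2}2\le\Bigl|\sum_{j\in T}c_{\Omega,j}(X)\Bigr|^2\le\E\Bigl[\Bigl(\sum_{j\in T}\xi_j\Bigr)^2\Bigr]\le|T|+\varepsilon|T|^2 .
\]
Since $\varepsilon\le t^2/4$, we get $|T|\le4/t^2$. Summing over $\zeta$ proves the first claim. For $t=8\sqrt\varepsilon$ the bound is $1/(4\varepsilon)\le k/4$.
\end{proof}

\begin{lemma}[Growth Lemma]\label{lem:growth}
Let $0<\eta\le1-\delta$ and $t,t'>0$, with $\eta^2t\ge16\sqrt\varepsilon$. Let $S\subseteq\F_q^r$. Suppose that at least half of the pairs $(X,j)\in S\times[k]$ are regular and admit an $a\in\F_q$ with
\[
|b_\Omega(X+ax_j)|\ge t',\qquad |b_\Omega(X+ax_j)-b_\Omega(X)|\ge\eta t .
\]
Then the set $S'=\{X'\in\F_q^r: |b_\Omega(X')|\ge t'\}$ satisfies
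\[
|S'|\ge\frac{\eta^4t^2k}{128\,q}\,|S| .
\]
\end{lemma}

\begin{proof}
For each such pair choose $a$ and put $X'=X+ax_j\in S'$. The last expression in~\eqref{eq:line} takes the same value at $X$ and at $X'$. Thus
\[
c_{\Omega,j}(X')=c_{\Omega,j}(X)+(1-\delta)\bigl(b_\Omega(X')-b_\Omega(X)\bigr),
\]
and so $|c_{\Omega,j}(X')|\ge\eta^2t-8\sqrt\varepsilon\ge\eta^2t/2$. By Lemma~\ref{lem:johnson}, a given $X'$ allows at most $64/(\eta^4t^2)$ values of $j$. There are at most $q$ values of $a$, and the triple $(X',j,a)$ determines~$X$. Therefore $k|S|/2\le 64q\,|S'|/(\eta^4t^2)$.
\end{proof}

\section{Two Redundancy Bounds}
\label{sec:bounds}

To apply the Growth Lemma we need a step that changes $b_\Omega$ without making it too small. We find such steps in two ways. The first works at every rate other than the Hamming rates. The second works in a smaller range when $q>2$, but it controls the leading constant.

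\subsection{First Redundancy Bound}

The Hamming rates enter through the classical fact that an idempotent probability measure on a finite group is uniform on a subgroup. We need a stable version of it. For $u:\F_q\to\mathbb C$, write $\widehat u(a)=\sum_{z\in\F_q}u(z)\psi(az)$. Call a compact set $I\subset(0,1)$ \textbf{admissible} if it contains no number $1-1/Q$ with $Q$ dividing $q$.

\begin{lemma}\label{lem:idempotent}
Let $I$ be admissible. There is $\eta\in(0,1/2]$, with $\eta\le1-\delta$ for all $\delta\in I$, such that the following holds. If $\delta\in I$ and $u:\F_q\to\mathbb C$ satisfy
\[
\sum_zu(z)=1,\qquad\sum_z|u(z)|\le1+q\eta,\qquad|u(0)-(1-\delta)|\le\eta,
\]
then some $a\in\F_q$ has $|\widehat u(a)|\ge\eta$ and $|\widehat u(a)-1|\ge\eta$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples for a sequence of values of $\eta$ tending to $0$. A subsequence converges to a pair $(\delta,u)$ with $\delta\in I$ and $u(0)=1-\delta$. Since $\sum u(z)=1$ and $\sum|u(z)|\le1$, the limit $u$ is a probability distribution. Moreover $\widehat u$ takes only the values $0$ and $1$. Now $\widehat u(a)=1$ if and only if $\psi(az)=1$ for all $z$ in the support of $u$, so these $a$ form an additive subgroup $A$ of $\F_q$. Then $1-\delta=u(0)=\frac1q\sum_a\widehat u(a)=|A|/q$, which contradicts admissibility.
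\end{proof}

\begin{proposition}\label{prop:first}
Let $I$ be admissible. There are $c,\varepsilon_0>0$, depending only on $q$ and $I$, such that every $(\delta,\varepsilon)$-configuration of size $k$ in $\F_q^r$ with $\delta\in I$ and $\varepsilon\le\varepsilon_0$ satisfies
\[
r\ge c\,\ln k\,\ln(1/\varepsilon).
\]
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:idempotent}, and take $\varepsilon_0$ so small that $16\,\varepsilon_0^{1/4}\le\eta^2$. A \emph{state} is a triple $(\Omega,S,t)$ with $\emptyset\ne S\subseteq\F_q^r$ and $|b_\Omega(X)|\ge t>0$ for all $X\in S$. Every state satisfies
\begin{equation}\label{eq:potential}
t/\Pr[\Omega]\le1 .
\end{equation}
We start from the sure event, $S=\{0\}$ and $t=1$. As in a density increment argument, each step will increase either the size of $S$ or the ratio in~\eqref{eq:potential}.

Let $(\Omega,S,t)$ be a state with $t\ge\varepsilon^{1/4}$. For $j\in[k]$, $z\in\F_q$ and $X\in S$, put
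\[
\Omega_{j,z}=\Omega\cap\{y\cdot x_j=z\},\qquad
\pi_j(z)=\frac{\Pr[\Omega_{j,z}]}{\Pr[\Omega]},\qquad
u_{X,j}(z)=\frac{b_{\Omega_{j,z}}(X)}{b_\Omega(X)} .
\]
Then $\sum_z\pi_j(z)=\sum_zu_{X,j}(z)=1$, and
\begin{equation}\label{eq:ratio}
b_\Omega(X+ax_j)=\widehat{u}_{X,j}(a)\,b_\Omega(X)\qquad\text{for all } a\in\F_q .
\end{equation}
Call the pair $(X,j)$ \emph{uneven} if $|u_{X,j}(z)|\ge\pi_j(z)+\eta$ for some $z$. There are two cases.

\begin{itemize}[leftmargin=*]
\item \emph{Conditioning step.} Suppose that at least a quarter of the pairs in $S\times[k]$ are uneven. Then there are $j$, $z$ and a set $S'\subseteq S$ with $|S'|\ge|S|/(4q)$ such that $|u_{X,j}(z)|\ge\pi_j(z)+\eta$ for all $X\in S'$. This forces $\pi_j(z)>0$. We pass to the state
\[
\bigl(\Omega_{j,z},\ S',\ (\pi_j(z)+\eta)\,t\bigr).
\]
The parameter $t$ is multiplied by at least $\eta$. The ratio in~\eqref{eq:potential} is multiplied by $1+\eta/\pi_j(z)\ge1+\eta$.

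\item \emph{Growth step.} Otherwise, by Lemma~\ref{lem:johnson}, at least half of the pairs are regular and not uneven. For such a pair $\sum_z|u_{X,j}(z)|\le1+q\eta$, and~\eqref{eq:line} gives
\[
|u_{X,j}(0)-(1-\delta)|=\frac{|c_{\Omega,j}(X)|}{|b_\Omega(X)|}\le 8\varepsilon^{1/4}\le\eta .
\]
By Lemma~\ref{lem:idempotent} and~\eqref{eq:ratio}, some $a$ has $|b_\Omega(X+ax_j)|\ge\eta t$ and $|b_\Omega(X+ax_j)-b_\Omega(X)|\ge\eta t$. Also $\eta^2t\ge16\sqrt\varepsilon$ and $t^2k\ge\sqrt\varepsilon\,k\ge\sqrt k$. Lemma~\ref{lem:growth} therefore gives a state $(\Omega,S',\eta t)$ with
\[
|S'|\ge\frac{\eta^4\sqrt k}{128\,q}\,|S| .
\]
Both $t$ and the ratio in~\eqref{eq:potential} are multiplied by $\eta$.
\end{itemize}

Each step multiplies $t$ by at least $\eta$, so we can perform
\[
N=\Bigl\lfloor\frac{\ln(1/\varepsilon)}{4\ln(1/\eta)}\Bigr\rfloor
\]
steps. Suppose that $M$ of them are growth steps. By~\eqref{eq:potential} we have $(1+\eta)^{N-M}\eta^M\le1$. Hence $M\ge c_1N$, where $c_1=\ln(1+\eta)/\ln(1+1/\eta)$. The final set lies in $\F_q^r$, so
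\[
q^r\ge\Bigl(\frac{\eta^4\sqrt k}{128\,q}\Bigr)^M(4q)^{-(N-M)}
\ge\Bigl(\frac{\eta^4\,k^{c_1/2}}{128\,q}\Bigr)^N .
\]
Finally, $k\ge1/\varepsilon\ge1/\varepsilon_0$. If $\varepsilon_0$ is small enough, the last base is at least $k^{c_1/4}$ and $N\ge\ln(1/\varepsilon)/(8\ln(1/\eta))$. The claim follows.
\end{proof}

\begin{theorem}[First Redundancy Bound]\label{thm:first}
Let $J\subset(2,\infty)$ be a compact set that contains no number $2+1/(Q-1)$ with $Q>1$ dividing $q$. There is $c=c(q,J)>0$ with the following property. If $G$ is systematic, $\lambda^\perp\in J$, and $G$ has a shared allocation whose defect satisfies $\Delta+1/k\le c$, then
\[
n-k\ \ge\ c\,\ln k\,\ln\frac1{\Delta+1/k}\,.
\]
In particular, defect zero implies $n-k\ge c\,(\ln k)^2$ for all $k\ge1/c$.
\end{theorem}

\begin{proof}
The set $I=\{1/(\lambda-1):\lambda\in J\}$ is admissible. Put $\theta=\Delta+1/k$, so that $\ln(1/\theta)\le\ln k$. If $r\ge\sqrt k$, the claim holds for small $c$. Otherwise Proposition~\ref{prop:reduction} gives a configuration with $\delta\in I$ and
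\[
\varepsilon\le2\Delta+k^{-1/2}\le3\sqrt\theta\le\theta^{1/4}\le\varepsilon_0,
\]
provided that $c$ is small. Proposition~\ref{prop:first} now applies, with $\ln(1/\varepsilon)\ge\frac14\ln(1/\theta)$.
\end{proof}

This identifies the rates at which a shared allocation can meet the bound with little redundancy.

\begin{corollary}\label{cor:gap}
For a real number $\lambda>2$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Over some fixed finite field there is a sequence of systematic matrices, each with a shared allocation of defect zero, such that $k\to\infty$, $\lambda^\perp\to\lambda$ and $n-k=o(\log^2k)$.
\item There is such a sequence with $n-k=O(\log k)$.
\item $\lambda=2+1/(Q-1)$ for a prime power $Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
Example~\ref{ex:hamming} shows that (iii) implies (ii), and (ii) clearly implies (i). If (iii) fails, then for each $q$ a small compact neighborhood of $\lambda$ satisfies the hypothesis of Theorem~\ref{thm:first}. Hence (i) fails.
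\end{proof}

\subsection{Second Redundancy Bound}

We now do without conditioning steps, and follow the decay of the character sum precisely. For $0<\delta<1$, define
\[
\gamma(\delta):=1-\frac{q\,\delta}{q-1}.
\]
This quantity vanishes at the density of the $q$-ary Hamming codes.

\begin{proposition}\label{prop:second}
Let $I\subset(0,1)$ be a compact set on which $0<\gamma(\delta)<1/(2q-3)$. There is $C=C(q,I)$ such that every $(\delta,\varepsilon)$-configuration of size $k\ge2$ in $\F_q^r$ with $\delta\in I$ and $\varepsilon\le1$ satisfies
\[
r\ \ge\ \frac{(\log_qk)^2-(\log_q(\varepsilon k))^2}{4\log_q(1/\gamma(\delta))}-C\ln k .
\]
\end{proposition}

\begin{proof}
All constants in this proof depend only on $q$ and $I$. Let $\Omega$ be the sure event, and drop it from the notation. Write $\gamma=\gamma(\delta)$ and $\tau=8q\sqrt\varepsilon$. Choose $\eta>0$ such that, throughout $I$,
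\[
\eta\le1-\delta,\qquad 2\eta\le1-(2q-3)\gamma .
\]

Let $t>0$ satisfy $\tau/t\le\min\{\eta,\gamma/2\}$, and let $(X,j)$ be a regular pair with $|b(X)|\ge t$. For $a\ne0$ put $z_a=b(X+ax_j)/b(X)$. Since $q(1-\delta)-1=(q-1)\gamma$, identity~\eqref{eq:line} gives
\begin{equation}\label{eq:sum}
\Bigl|\sum_{a\ne0}z_a-(q-1)\gamma\Bigr|\le\frac\tau t .
\end{equation}
We claim that some $a\ne0$ satisfies
\begin{equation}\label{eq:claim}
|z_a|\ge\gamma-\tau/t\qquad\text{and}\qquad|z_a-1|\ge\eta .
\end{equation}
If all the $z_a$ are at distance at least $\eta$ from $1$, then by~\eqref{eq:sum} the one with the largest real part will do. Otherwise one of them has real part greater than $1-\eta$. The real parts of the other $q-2$ then have a sum strictly less than
\[
(q-1)\gamma+\eta-(1-\eta)\le-(q-2)\gamma .
\]
For $q=2$ this is impossible, as the sum is empty. For $q>2$ some $z_a$ has real part less than $-\gamma$, and it satisfies~\eqref{eq:claim}. This proves the claim.

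Let $S(t)=\{X:|b(X)|\ge t\}$. If also $\eta^2t\ge16\sqrt\varepsilon$, then~\eqref{eq:claim} and Lemmas~\ref{lem:johnson} and~\ref{lem:growth} give
\begin{equation}\label{eq:recursion}
|S(\gamma t-\tau)|\ge\frac{\eta^4t^2k}{128\,q}\,|S(t)| .
\end{equation}

Define $t_0=1$ and $t_{\ell+1}=\gamma t_\ell-\tau$, so that $t_\ell\ge\gamma^\ell-\tau/(1-\gamma)$. Take a large constant $K$. Whenever $\gamma^\ell\ge K\sqrt\varepsilon$, we then have $t_\ell\ge\gamma^\ell/2$, and $t=t_\ell$ meets all the conditions for~\eqref{eq:recursion}. Put $L=\ln k$, $D=\ln(1/\varepsilon)\in[0,L]$ and $g=\ln(1/\gamma)$. The number of $\ell\ge0$ with $\gamma^\ell\ge K\sqrt\varepsilon$ is
\[
N=\frac D{2g}+O(1).
\]
Since $0\in S(t_0)$, applying~\eqref{eq:recursion} $N$ times yields
\[
r\ln q\ge\sum_{\ell=0}^{N-1}\bigl(L-2g\ell-O(1)\bigr)\ge\frac{DL}{2g}-\frac{D^2}{4g}-O(L)=\frac{L^2-(L-D)^2}{4g}-O(L).
\]
As $L-D=\ln(\varepsilon k)$, dividing by $\ln q$ completes the proof.
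\end{proof}

\begin{theorem}[Second Redundancy Bound]\label{thm:second}
Let $\Gamma$ be a compact subset of $\bigl(0,\frac1{2q-3}\bigr)$. There is $C=C(q,\Gamma)$ with the following property. If $G$ is systematic, has a shared allocation of defect zero, and
\[
\gamma:=1-\frac q{(q-1)(\lambda^\perp-1)}
\]
lies in $\Gamma$, then
\[
n-k\ \ge\ \frac{(\log_qk)^2}{4\log_q(1/\gamma)}-C\ln k .
\]
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $k$ is large. We may also assume $r\le(\ln k)^3\le k$, since otherwise the bound is clear. As $\gamma>0$, we have $\lambda^\perp>2$. Proposition~\ref{prop:reduction} gives a configuration with $\gamma(\delta)=\gamma$ and $\varepsilon=r/k$. Then $(\log_q(\varepsilon k))^2=O(\ln k)$, and Proposition~\ref{prop:second} gives the result.
\end{proof}

For $q=2$ we have $\gamma=(\lambda^\perp-3)/(\lambda^\perp-1)$, so the theorem covers every compact set of rates above $3$.

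\subsection{Ranks of Designs}

Propositions~\ref{prop:first} and~\ref{prop:second} make no use of the minimum distance. They therefore apply to all $2$-designs, including those with repeated blocks.

\begin{corollary}\label{cor:designs}
Consider a $2$-$(v,\kappa,\mu)$ design, and put $\delta=\kappa/v$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta$ lies in a fixed admissible set for $q$, then every linear code over $\F_q$ that has all the blocks as supports of codewords has dimension $\Omega(\log^2v)$.
\item If $\delta$ lies in a fixed compact subset of $(0,1/2)$, then the rank of the incidence matrix over $\F_2$ is at least
\[
\frac{(\log_2v)^2}{4\log_2\frac1{1-2\delta}}-O(\log v).
\]
\end{enumerate}
The implied constants do not depend on $\mu$.
\end{corollary}

\begin{proof}
In (ii), take the binary code spanned by the blocks. In both cases, let $x_1,\dots,x_v$ be the columns of a generator matrix of the code. Let $y$ be the message of a codeword whose support is a uniformly random block. For $i\ne j$,
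\[
\E[\xi_i\xi_j]=\frac{\kappa(\kappa-1)}{v(v-1)}-\delta^2\le0 .
\]
This is a $(\delta,1/v)$-configuration of size $v$, so the two propositions apply.
\end{proof}

The point-hyperplane designs of $\mathrm{PG}(m,4)$ and $\mathrm{AG}(m,4)$ have $2$-ranks $(m+1)^2+1$ and $(m+1)^2$, respectively; see~\cite{hamada,AK}. These are the minima conjectured by Hamada.

\begin{corollary}\label{cor:hamada}
Every $2$-design with the parameters of the point-hyperplane design of $\mathrm{PG}(m,4)$ or $\mathrm{AG}(m,4)$ has $2$-rank at least $m^2-O(m)$.
\end{corollary}

\begin{proof}
In both cases $v\ge4^m$ and $1/5\le\delta\le1/4$. Apply Corollary~\ref{cor:designs}(ii).
\end{proof}

\section{Constructions}
\label{sec:constr}

The Second Redundancy Bound is attained by trace codes of Hermitian and quadratic forms. These codes and their weights are classical; see~\cite{LN} for the character sums involved. We include the short verification.

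\begin{proposition}\label{prop:forms}
Let $q$ be $2$ or odd, let $e\ge1$, and put $Q=q^e$. For all large $m$ there is a systematic matrix over $\F_q$ with a shared allocation of defect zero and
\[
n=Q^{2m},\qquad d^\perp=\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac1Q\Bigr)n,\qquad n-k\le em^2+3em+1 .
\]
\end{proposition}

\begin{proof}
Let $F=\F_{Q^2}$, let $\Tr$ be the trace from $F$ to $\F_q$, and index the coordinates by the row vectors $z\in F^m$. We take $\mC^\perp$ to be the space of the functions
\[
f(z)=\begin{cases}
\Tr_{\F_Q/\F_2}(zM\bar z^\top)+\Tr(a\cdot z)+c, & M \text{ Hermitian, if } q=2,\\[2pt]
\Tr(zMz^\top)+\Tr(a\cdot z)+c, & M\text{ symmetric, if } q \text{ is odd}.
\end{cases}
\]
Here $M\in F^{m\times m}$, $a\in F^m$, $c\in\F_q$, and the bar raises each entry to the $Q$th power. The dimension over $\F_q$ is at most $em^2+2em+1$ in the first case, and at most $em(m+1)+2em+1$ in the second.

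For $w\in F^m$, the function $z\mapsto f(z+w)-f(z)$ is a constant plus $\Tr(zM\bar w^\top)$, or a constant plus $\Tr(2zMw^\top)$, respectively. If $M\ne0$, this linear part vanishes identically for at most a fraction $Q^{-2}$ of the vectors $w$. So for $s\in\F_q^*$,
\[
\bigl|\E_z\,\psi(sf(z))\bigr|^2=\E_w\E_z\,\psi\bigl(s(f(z+w)-f(z))\bigr)\le Q^{-2}.
\]
If $M=0$ and $a\ne0$, the left-hand side is $0$. The fraction of zeros of a nonconstant $f$ is therefore
\begin{equation}\label{eq:zeros}
\frac1q\sum_{s\in\F_q}\E_z\,\psi(sf(z))\le\frac1q+\frac{q-1}{qQ}.
\end{equation}
Nonzero constant functions have no zeros.

We next show that equality occurs in~\eqref{eq:zeros}. For $q=2$, take $f(z)=\Tr_{\F_Q/\F_2}(z_1^{Q+1})+1$. The norm takes each nonzero value in $\F_Q$ exactly $Q+1$ times, so
\[
\E_z(-1)^{f(z)}=-\frac{1-(Q+1)}{Q^2}=\frac1Q.
\]
For odd $q$, every element of $\F_q^*$ is a square in $F$. The Gauss sum $\sum_{x\in F}\psi(\Tr(\alpha x^2))$, for $\alpha\in F^*$, is thus real of modulus $Q$, and it has opposite signs for squares and nonsquares $\alpha$. Choose $\alpha$ for which it equals $Q$. Then $f(z)=\Tr(\alpha z_1^2)$ has $\E_z\psi(sf(z))=1/Q$ for all $s\in\F_q^*$. This proves the formula for $d^\perp$.

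The space $\mC^\perp$ is invariant under the affine group of $F^m$, which is doubly transitive. Hence the supports of its minimum-weight words form a $2$-design. Permute the coordinates so that $\mC$ has a systematic generator matrix. This matrix has no zero column because $d^\perp\ge2$, and Example~\ref{ex:design} gives the allocation.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $e$ be an integer. Suppose that $q=2$ and $e\ge1$, or that $q$ is odd and $e\ge2$. Put
\[
\lambda=1+\frac q{(q-1)(1-q^{-e})}.
\]
Every sequence of systematic matrices over $\F_q$ with shared allocations of defect zero, $k\to\infty$ and $\lambda^\perp\to\lambda$ satisfies
\[
\liminf\frac{n-k}{(\log_qk)^2}\ge\frac1{4e}.
\]
For some such sequence, the ratio tends to $1/(4e)$.
\end{theorem}

\begin{proof}
Along the sequence, the parameter $\gamma$ of Theorem~\ref{thm:second} tends to $q^{-e}$. The assumptions on $e$ give $q^{-e}<1/(2q-3)$, so that theorem gives the lower bound. The matrices of Proposition~\ref{prop:forms} have $\lambda^\perp\to\lambda$, $\log_qk=2em+o(1)$ and $n-k\le em^2+O(m)$, so they attain it.
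\end{proof}

\begin{example}
For $q=2$, the rates in Theorem~\ref{thm:optimal} are $3+2/(2^e-1)$, that is, $5,\ 11/3,\ 23/7,\dots$. At rate $5$, an asymptotically optimal system uses the affine hyperplanes of $\F_4^m$ as its parity checks. The dual of the second-order Reed--Muller code of the same length has the same dual distance $n/4$ and also has defect zero. Its redundancy is asymptotically twice as large.
\end{example}

Finally, we show that the second logarithm disappears once a constant defect is allowed. The construction is the standard random choice of sets with small pairwise intersections, familiar from superimposed codes and cover-free families~\cite{KS,EFF}.

\begin{proposition}\label{prop:random}
Let $\lambda>2+1/(q-1)$. There is $C=C(q,\lambda)$ such that the following holds for every $0<\alpha\le1/C$ and all $n$ large enough in terms of $q$, $\lambda$ and $\alpha$. There is a systematic matrix over $\F_q$ of length $n$ and redundancy $r=\lceil2\alpha^{-2}\ln n\rceil$ with $|\lambda^\perp-\lambda|\le C\alpha$ and with a shared allocation of defect at most $C\alpha$.
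\end{proposition}

\begin{proof}
Put $\delta=1/(\lambda-1)$ and $\gamma=\gamma(\delta)\in(0,1)$. Let $H$ be an $r\times n$ matrix with independent entries. Each entry is set to $0$ with probability $\gamma$, and is otherwise drawn uniformly from $\F_q$. An entry is then nonzero with probability $\delta$. A combination of $s\ge1$ rows with nonzero coefficients has independent entries, each nonzero with probability $(1-1/q)(1-\gamma^s)\ge\delta$.

By Hoeffding's inequality, the following statements all hold except with probability at most $(q^r+r)\exp(-2\alpha^2n)+n^2\exp(-2\alpha^2r)$, which tends to $0$.
\begin{itemize}[leftmargin=*]
\item Every nontrivial combination of rows has weight at least $(\delta-\alpha)n$, and every row has weight at most $(\delta+\alpha)n$.
\item Every column has weight at least $(\delta-\alpha)r$, and the supports of any two columns meet in at most $(\delta^2+\alpha)r$ positions.
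\end{itemize}
Fix such an $H$. It has rank $r$, and we let $\mC^\perp$ be its row space. Then $|d^\perp/n-\delta|\le\alpha$, so $\lambda^\perp=\lambda+O(\alpha)$. Permute the coordinates so that $\mC$ has a systematic generator matrix. Put $\nu=1/((\delta^2+\alpha)r)$ on the rows of $H$, and $\nu=0$ elsewhere. Then~\eqref{eq:load} holds, and every object has rate at least $1+(\delta-\alpha)/(\delta^2+\alpha)=\lambda-O(\alpha)$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

Over a fixed field and at a bounded rate above the Hamming rate, logarithmic redundancy brings every object within any fixed distance of the First Dual Distance Bound. Reaching the bound exactly with a shared allocation costs a second logarithmic factor, unless the rate is that of a Hamming code of the same characteristic. For $q=2$ and for odd $q$, codes from Hermitian and quadratic forms pay asymptotically the least possible price at infinitely many rates.

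Three questions remain. The first is whether Theorem~\ref{thm:first} holds at defect zero when each object may weight the parity checks in its own way. Our proof needs a single random parity check for all objects. The second is whether the exponent $2$ grows with the rate. For $s\ge3$, the duals of the Reed--Muller codes of order $s$ have $\lambda^\perp\to2^s+1$ and redundancy of order $\log^sk$, while our lower bound stays quadratic. The third is what happens when the field grows with $k$, since our constants depend on $q$.

\bigskip

\end{document}
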